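# The Car Resequencing Problem with a Return Lane: A Constant-Factor Approximation and a Throughput Law

Claude

*Autonomous unpublished manuscript*

## Abstract

***Problem definition:*** Carmakers reorder cars between shops in a buffer with $k$ first-in-first-out forward lanes and one return lane (RL), each holding $q$ cars. Guo and Côté (2026) posed the problem of completing a prescribed sequence change in minimum time and assessed the RL by experiment. We ask how long a sequence change must take and how this time depends on the buffer.

***Methodology/results:*** For $k\ge2$, we give a polynomial-time algorithm that is within a constant factor of the minimum makespan on every instance that leaves a fixed fraction of the $N=(k+1)q$ cells in reserve. The factor does not depend on $k$, $q$, or the number of cars. On all feasible instances, the factor is $O(\log N)$. The algorithm rounds a compact linear program built on a Kraft inequality for conflicting cars. We also determine the worst-case time per car at every load. If the sequence needs $w$ cells, $s=N-w+1$, and $k$ is at most polynomial in $q$, this time is
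$$\Theta\left(1+\frac{\log(1+\min\{w,s\})}{\log(1+s/q)}\right).$$

***Managerial implications:*** Given enough storage, $k$ forward lanes and an RL do the sorting work of $k^t$ lanes in $O(t)$ time units per car. Longer lanes are valuable in a nearly full buffer. Once a fixed fraction of the cells is in reserve, no lengthening improves any instance by more than a constant factor.

## 1 Introduction

The shops of a car plant prefer different production sequences, so cars are reordered in buffers between them. A *mix bank* (MB) does this with parallel *first-in-first-out* (FIFO) lanes. Reversing $m$ cars in an MB takes $m$ lanes, however long the lanes are. A *mix bank with a return lane* (MB-RL) removes this limit by carrying cars from the exit back to the entrance. Every sequence change that fits into the buffer then becomes possible, and the cost is paid in time.

Guo and Côté (2026) formalized this cost in the *car resequencing problem with makespan minimization* (CRSP-MS) and solved instances with up to 120 cars. Their broader aim, taken from the research agenda of Boysen et al. (2012), was to quantify the value of the RL. Their experiments suggest that it replaces several forward lanes and that longer lanes help little. They leave open whether these findings persist at other scales, what makes a sequence change slow, and whether provably good schedules can be found efficiently.

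Three effects interact. All cars share one entrance, so every recirculation uses scarce transfer time. A trip around the buffer is long, so a few cars that circulate often can hold up all the others. Waiting cars also occupy the lanes that are needed for sorting.

We make three contributions. First, we show that a compact linear program captures the minimum makespan of each instance up to a constant factor, unless the buffer is nearly full. To our knowledge, this yields the first approximation algorithm for the CRSP-MS. Second, we prove matching bounds on the worst-case time per car, from an almost empty buffer to a completely full one. Third, we derive the exchange rate between lanes and time, a limit on the benefit of longer lanes, and an entropy formula for the makespan of a production batch.

Section 2 discusses earlier work. Section 3 states the model and the main theorems. Section 4 develops the algorithm. Section 5 treats throughput and buffer design, and Section 6 concludes. The proofs are in the supplement that follows the references.

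## 2 Literature Review

Boysen et al. (2012) survey resequencing in mixed-model assembly. Moon et al. (2005) simulate a buffer with an RL, and Guo et al. (2025) give an exact method for the MB. The closest work is Guo and Côté (2026), whose model we adopt. They characterize feasibility and solve the CRSP-MS by branch-and-price combined with constraint programming. Their clique inequalities bound how many cars can avoid the RL. Our inequalities use the same cliques but account for every number of recirculations.

Sorting with queues goes back to Even and Itai (1971) and Tarjan (1972). The number of unbounded parallel queues needed is the length of a longest decreasing subsequence. Karrenbauer et al. (2022), also motivated by car plants, show that in the worst case one pass through $k$ queues reduces this length by only $k-1$. Felsner and Pergel (2008) characterize the networks of stacks and queues that sort $n$ items in $\Theta(n\log n)$ moves, and Treleaven (2025) analyzes repeated pile shuffles. For railway yards, Jacob et al. (2011) encode schedules by assigning words to cars and study limits on the number or the length of the tracks. Szegedy and Yu (2020) bound the worst-case cost of rearranging stacks of finite depth. Yu and Rus (2012) give a quadratic bound for rearrangement by rotations in fully occupied graphs. These studies count queues, moves, or rounds for a fixed collection of items. The CRSP-MS combines finite lanes, travel times, and a stream that may be much longer than the buffer.

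We borrow several ideas. Splitting a sequence into increasing subsequences and merging them at entropy cost is known in adaptive sorting (Barbay and Navarro 2013; see also van der Hoog et al. 2026). Graph entropy (Körner 1973) was brought to sorting by Kahn and Kim (1995). Representing weights on a partial order by intervals follows Stanley (1986) and Cardinal et al. (2013), and reading a codeword from an interval follows Gilbert and Moore (1959). Our use of pages and bins adapts distribution and merging in external memory (Aggarwal and Vitter 1988). The new elements are the relaxation, a rounding that meets each car's own deadline, the realization of these operations with very little free space, and the lower bound for congested buffers.

## 3 The Car Resequencing Problem with Makespan Minimization

### 3.1 Problem Definition

We write $k$ and $q$ for the parameters $l^f$ and $\bar q$ of Guo and Côté (2026). The cars $V=\{1,\dots,d\}$ arrive in this order and must leave in the order $\pi_1,\dots,\pi_d$. The downstream position of car $v$ is $p_v$. The buffer has $k$ forward lanes and one RL, each with $q$ cells counted in the direction of travel. It has $N=(k+1)q$ cells in total and is initially empty.

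In one time unit, or *step*, each car waits or advances by one cell, subject to three rules.

- At the *entrance*, at most one car moves into the first cell of a forward lane. It comes from upstream or from the last cell of the RL.
- At the *exit*, at most one car leaves the last cell of a forward lane. It goes downstream or into the first cell of the RL.
- After the step, no cell holds two cars. A cell may be vacated and refilled in the same step.

The minimum number of steps needed to deliver all cars is $\mathrm{OPT}=\mathrm{OPT}(k,q)$. A *pass* is one traversal of a forward lane, and it takes at least $q$ steps. Logarithms are binary unless a base is shown, and all implicit constants are absolute.

Cars $u<v$ *conflict* if $p_u>p_v$. A *clique* is a set of pairwise conflicting cars, and $\omega$ is the size of a largest clique. Because every lane, including the RL, is FIFO, conflicting cars cannot use the same sequence of forward lanes.

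**Definition 1.** Let $\overline V(v)=\{u<v: p_u>p_v\}$. The *width* of an instance is $w=1+\max_v|\overline V(v)|$. Its *reserve* is $s=N-w+1$, and its *relative reserve* is $\varepsilon=s/N$.

An instance is feasible exactly when $w\le N$ (Guo and Côté 2026), which we assume throughout. Clearly $\omega\le w\le d$. Of the $v-1$ predecessors of car $v$, at most $p_v-1$ leave before it and at most $w-1$ leave after it. Hence
$$v\le p_v+w-1. \tag{1}$$

Our first theorem concerns individual instances.

**Theorem 1.** *There are an absolute constant $C$ and an algorithm, polynomial in $d$ and $N$, that finds for every feasible instance with $k\ge2$ a schedule of makespan at most*
$$C\min\{\varepsilon^{-2},\ \log N\}\cdot\mathrm{OPT}.$$

The second concerns the pace that a buffer can guarantee. Let $\theta(k,q,w)$ be the upper limit, as $d\to\infty$, of the largest value of $\mathrm{OPT}/d$ over instances with $d$ cars and width $w$.

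**Theorem 2.** *There is an absolute constant $C$ such that, for $\alpha\ge1$, $2\le k\le(2q)^\alpha$, and $1\le w\le N$,*
$$\frac{\Phi}{52}\le\theta(k,q,w)\le C\alpha\,\Phi,\qquad\text{where}\quad \Phi=1+\frac{\log(1+\min\{w,s\})}{\log(1+s/q)}.$$
*The lower bound holds for every $k\ge1$.*

### 3.2 List Representation

An *item* is a car or a *dummy*. Dummies are imaginary cars that occupy cells, and deleting them from a schedule leaves a valid schedule. A list of $n\le N$ items is *stored* if lane 1 holds its first $q$ items from head to tail, lane 2 holds the next $q$, and so on, with the RL used last.

An *$f$-shuffle* is a rearrangement in which the items can be divided into at most $f$ classes, each of which keeps its internal order. The next lemma lets us work with lists instead of cells.

**Lemma 3.** *Let $k\ge2$, let a list of $n$ items be stored, and put $\nu=N-n$. The following hold for the first $m$ items, with the rest of the list unchanged.*

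1. *A* scan *takes $O(q+m)$ steps. It sends chosen cars downstream in list order and replaces them by dummies, or it replaces chosen dummies, in list order, by the next upstream cars.*
2. *If $\nu\ge5$, any 2-shuffle takes $O(q+m+mq/\nu)$ steps.*
3. *If $f\ge2$ and $\nu\ge(2f+3)q$, any $f$-shuffle takes $O(q+m)$ steps.*
4. *For $c,f\ge2$, every $c$-shuffle is a composition of $2\lceil\log_f c\rceil$ $f$-shuffles.*

## 4 A Linear Programming Approach Integrated with Coding

### 4.1 Overview of the Approach

The first stage solves a linear program that assigns each car a fractional number of passes and reserves time for them. The second stage turns these numbers into words, gives different words to conflicting cars, and processes the words digit by digit. A car with a distant due date can spread this work over a long period while other cars enter and leave. A separate construction handles buffers with almost no reserve.

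### 4.2 First Stage: A Compact Relaxation

Put $K=2k$ and $D=1+\lceil\log d\rceil$. Variable $z_{vi}\ge0$ represents the decision that car $v$ makes $i$ passes, where $i=D$ stands for $D$ or more. We abbreviate
$$x_v=\sum_{i=1}^D i\,z_{vi},\qquad y_v=\sum_{i=1}^D K^{-i}z_{vi}.$$
Variable $E_p$ represents the delivery time of car $\pi_p$, with $E_p=0$ for $p\le0$. The variables $h_v$ are auxiliary offsets. Let $\mathrm{LP}=\mathrm{LP}(k,q)$ be the minimum of $T$ subject to

$$
\begin{aligned}
&\textstyle\sum_{i=1}^D z_{vi}=1, && v\in V, &&\text{(2a)}\\
&\textstyle\sum_{v\in V}x_v\le T, && &&\text{(2b)}\\
&0\le E_1\le\dots\le E_d\le T, && &&\text{(2c)}\\
&E_{p_v}\ge E_{v-N}+q\,x_v, && v\in V, &&\text{(2d)}\\
&0\le h_v\le 1-y_v, && v\in V, &&\text{(2e)}\\
&h_u+y_u\le h_v, && v\in V,\ u\in\overline V(v). &&\text{(2f)}
\end{aligned}
$$

Constraint (2b) charges one entrance step per pass. Constraints (2d) say that car $v$ cannot start its passes until $v-N$ cars have left. Constraints (2e) and (2f) give conflicting cars disjoint intervals $[h_v,h_v+y_v)$ inside $[0,1)$. By convexity, every solution satisfies $y_v\ge K^{-x_v}$.

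**Proposition 4.** *Let $k\ge2$.*

1. *For given $y\ge0$, offsets satisfying (2e) and (2f) exist if and only if*
$$\sum_{v\in\mathcal C}y_v\le1\quad\text{for every clique }\mathcal C. \tag{3}$$
2. *We have $\max\{d,q\}\le\mathrm{LP}\le\mathrm{OPT}$.*

Inequality (3) is a Kraft inequality in which lane sequences play the role of codewords.

### 4.3 Second Stage: From Words to a Schedule

Fix a solution of (2) and put $\ell_v=\lceil x_v\rceil$. Since $y_v\ge K^{-\ell_v}$, the interval $[h_v,h_v+y_v)$ contains a multiple of $K^{-\ell_v}$. The $\ell_v$ base-$K$ digits of one such multiple form the *word* of car $v$. Conflicting cars have disjoint intervals and therefore different words.

Order words first by length and then lexicographically. Let $u_i$ be the prefix of length $i$ of the word of $v$. Car $v$ runs through the *keys*
$$(0,u_0,v),\ \dots,\ (0,u_{\ell_v},v),\ (1,u_{\ell_v},p_v),\ \dots,\ (1,u_0,p_v),$$
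which are compared lexicographically. An *advance* replaces the key of a car by its next key, so car $v$ needs $2\ell_v+1\le5x_v$ advances. First keys are in upstream order, and last keys are in downstream order.

**Lemma 5.** *If a list of cars is sorted by key and each car advances once, then sorting the list by the new keys is a $(2K+1)$-shuffle.*

The cars in this lemma may be at different points of their key sequences. This allows cars that arrived at different times to share the same trips around the buffer.

For $s\ge10$, put $b=\min\{d,\lfloor s/2\rfloor\}$ and start with a list of $n=w+b-1$ dummies. Set $E_p=E_d$ for $p>d$. The schedule has $J=\lceil(d+w-1)/b\rceil$ phases, and phase $j$ has three parts.

1. Admit the cars with $\lceil v/b\rceil=j$.
2. Advance each stored car $R_j=\lceil5(E_{jb}-E_{(j-1)b-N})/q\rceil$ times, or until it reaches its last key.
3. Release the cars with $\lceil(p_v+w-1)/b\rceil=j$.

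The analysis also applies when the relaxation is solved for longer lanes, which we use in Section 5.2.

**Proposition 6.** *Let $k\ge2$ and $q'\ge q$. Every solution of (2) for the buffer $(k,q')$ with value $T$ yields a schedule for the buffer $(k,q)$ with makespan $O(\varepsilon^{-2}T)$. Here $\varepsilon$ is the relative reserve in the buffer $(k,q)$.*

### 4.4 Nearly Full Buffers

Fix $n$ with $w\le n\le N$. Extend the upstream sequence by dummies $d+1,d+2,\dots$ that are never due, and begin by admitting items $1,\dots,n$. *Service* $p$ releases car $\pi_p$ and admits item $p+n$.

Services $p,\dots,p'$ form a *batch* if all their cars are present before service $p$, that is, if $\pi_i<p+n$ for $p\le i\le p'$. By (1), any $n-w+1$ or fewer consecutive services form a batch.

Take $n=N$, so that every cell is occupied. The initial filling takes $N$ steps, with the RL fed through lane 1. To *turn* a forward lane is to advance all items of that lane and of the RL by one cell around the loop they form. One way to perform a service is to turn a lane until $\pi_p$ reaches the exit and then advance that lane alone, releasing $\pi_p$ and admitting the next item. For every $k\ge1$, this gives
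$$\mathrm{OPT}\le N+2qd. \tag{4}$$

With two forward lanes, batches can be served much faster. Divide the stored items into unordered *bins* of $q$ items. In the full buffer, lanes $2,\dots,k$ are bins, and the items of lane 1 and the RL are divided arbitrarily into two more bins. To *redistribute* some bins is to repartition their items among them in any prescribed way. A batch is served *in place* if each new item ends in the bin of the car it replaces and all other items end in their original bins.

**Lemma 7.** *In a full buffer with $k\ge2$, any bounded number of bins can be redistributed in $O(q)$ steps. A batch of $m\le q$ cars lying in at most four bins can be served in place in $O(q\log 2m)$ steps.*

The next lemma collects the cars that will soon be due. We state it for any system of bins.

**Lemma 8.** *Let $r\ge2$ and $I=\lceil\log_r(k+1)\rceil$. Suppose that there are at most $k+1$ bins, that any $2r$ or fewer can be redistributed in $O(rq)$ steps, and that services are performed in place. Cut the services into consecutive* blocks *of $rq$. Redistributions taking $O(I(d+r^Iq))$ steps in total ensure that, at the start of each block, the stored cars due in it lie in at most $2r$ bins.*

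Taking $r=2$ and forming batches greedily gives the following bound.

**Proposition 9.** *For every feasible instance with $k\ge2$, one can construct a schedule with makespan $O(\mathrm{LP}\cdot\log N)$.*

### 4.5 Overall Implementation

The algorithm solves (2), builds the schedules of Propositions 6 and 9 with $q'=q$, and returns the shorter one. The program has $O(d\log 2d)$ variables, $O(d^2)$ constraints, and coefficients of polynomial encoding length. Both constructions take time polynomial in $d$ and $N$. Since $\mathrm{LP}\le\mathrm{OPT}$, Theorem 1 follows.

## 5 Analytical Results

### 5.1 Worst-Case Throughput

Theorem 2 contains the three regimes in Table 1. As the buffer fills, the number of lanes that can be used effectively falls from $k$ to about $s/q$. Below one lane of reserve, travel time dominates.

**Table 1.** Worst-case steps per car, up to constant factors, for fixed $\alpha$.

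| Load | Condition | Steps per car |
|---|---|---|
| Light | $w\le N/2$ | $1+\log_k w$ |
| Heavy | $q\le s\le w$ | $\log(1+s)/\log(1+s/q)$ |
| Nearly full | $s\le q$ | $(q/s)\log(1+s)$ |

One family of instances gives the lower bound in all three regimes. For $1\le m\le w$, instance $\mathcal I(w,m,G)$ begins with $w-m$ *parked* cars, which leave last and in their original order. They are followed by $G$ groups of $m$ cars. The groups leave in their original order, and each is reversed internally. This instance has width $w$.

**Proposition 10.** *For every $k\ge1$ and $m=\min\{w,s\}$, instance $\mathcal I(w,m,G)$ satisfies*
$$\mathrm{OPT}\ge\frac{Gm}{51}\cdot\frac{\log(1+m)}{\log(1+s/q)}.$$

The upper bound in Theorem 2 requires a second forward lane.

**Proposition 11.** *For $2\le w\le2q$, we have $q/2\le\theta(1,q,w)\le2q$.*

For example, at $w=q$, a second forward lane lowers the worst-case time per car from $\Theta(q)$ to $\Theta(\log q)$.

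### 5.2 Managerial Insights into the MB-RL

Throughout this section, $k\ge2$.

#### Impact of Lane Capacity

**Corollary 12.** *For every instance and every $q'\ge q$, we have $\mathrm{OPT}(k,q)=O(\varepsilon^{-2})\cdot\mathrm{OPT}(k,q')$, where $\varepsilon$ refers to the buffer $(k,q)$.*

This supports, instance by instance, the observation of Guo and Côté (2026) that longer lanes help little. Theorem 2 shows where the observation stops being true. With $k=2$ and $w=3q$, doubling the lane length lowers the worst-case time per car from $\Theta(q)$ to $\Theta(\log 2q)$.

#### MB-RL versus MB

**Corollary 13.** *Let $x=\max\{1,\lceil\log_{2k}\omega\rceil\}$. Then $\mathrm{LP}\le x(d+q+dq/s)$, and hence $\mathrm{OPT}=O(\varepsilon^{-3}(d+q)x)$. If the cars can be partitioned into cliques of size $\omega$, then $\mathrm{OPT}\ge d\log_{2k}\omega$.*

An MB needs at least $\omega$ lanes. At a fixed relative reserve, $k$ forward lanes and an RL can therefore perform every sequence change of an MB with $k^t$ lanes in $O(t(d+q))$ steps. The order $t$ per car is best possible. The number of lanes that an RL replaces thus grows exponentially with the time allowed per car.

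The corollary also shows that the factor $\log N$ in Proposition 9 is tight. Take $k=q$ and $w=q^2+1$, so that $s=q$. Then $\mathrm{LP}\le4d+2q$, whereas Theorem 2 gives $\theta=\Omega(\log N)$.

#### Measuring Resequencing Complexity

Let $H$ be the minimum of $\frac1d\sum_v\log(1/y_v)$ over positive vectors $y$ satisfying (3). The conflict graph is perfect, so $H$ is its graph entropy.

**Corollary 14.** *If $d\le N$, then*
$$\mathrm{LP}=\Theta\left(d+q+\frac{dH+q\log\omega}{\log k}\right).$$
*At a fixed relative reserve, this is also the order of $\mathrm{OPT}$.*

Guo and Côté (2026) measure difficulty by the number of conflicting pairs. This count can rank instances in the wrong order. Let $k=2$ and $q=d$. Exchanging the two halves of the sequence creates $d^2/4$ conflicts, but $H\le1$ and $\mathrm{OPT}=\Theta(d)$. Reversing consecutive groups of $\sqrt d$ cars creates fewer than $d^{3/2}$ conflicts, but $H=\frac12\log d$ and $\mathrm{OPT}=\Theta(d\log d)$.

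## 6 Conclusion

When a fixed fraction of an MB-RL with at least two forward lanes is in reserve, a compact linear program determines the minimum makespan of every instance up to a constant factor, and a matching schedule can be built in polynomial time. A single formula describes the worst-case time per car at every load.

Three limitations remain. The constants in the upper bounds are large, so the results describe scaling and do not replace exact methods on small batches. We do not obtain a constant factor as $\varepsilon\to0$, and Section 5.2 shows that our relaxation cannot certify one. Finally, the throughput of heavily loaded buffers is not settled when the number of lanes is superpolynomial in their length.

---

# Online Supplement

## A Proof of Lemma 3

### A.1 Sweeps and Transfers

Write the content of a lane as a sequence, head first. A *move* takes the head of a forward lane to the tail of the RL, or the head of the RL to the tail of a forward lane, or does both at once. It must leave at most $q$ items in every lane. A *sweep* is a sequence of moves in which no item is moved twice.

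*A sweep of $t$ moves takes at most $q+t$ steps.* First spend $q$ steps packing the items of each lane against its end. Then perform one move per step, letting all items advance within their lanes whenever possible. The unmoved items stay packed, so each required head is in the last cell. A lane that receives an item has an empty cell or loses its head in the same step. In either case, its first cell is available.

We use three sweeps, each taking $O(q)$ steps.

**Exchange.** If the RL and a forward lane hold $(X_1X_2,\ Y_1Y_2)$, we can obtain $(X_2Y_1,\ Y_2X_1)$, provided both results have length at most $q$. Move items of $X_1$ and $Y_1$ simultaneously until one is exhausted, and then move the rest of the other. Both lane lengths change monotonically, so the capacities are respected.

In particular, the contents of any two lanes can be swapped by at most three exchanges. We may therefore assume below that any given content is in the RL, and restore the positions afterwards. Let $Z$ denote the content of a third lane, which exists because $k\ge2$.

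**Split.** If $S$ is a subsequence of $X$ and $|Y|+|S|\le q$, we can change $(X,Y)$ into $(X\setminus S,\ YS)$. Put $X$ in the RL. In each move, take the next item of $Z$, if any, into the RL. Also take the next item of $X$, if any, and put it behind $Y$ if it belongs to $S$ and behind $Z$ otherwise.

Write $a^+=\max\{a,0\}$. After $i$ moves, the RL holds $(|X|-i)^++\min\{i,|Z|\}\le q$ items. The lane that held $Z$ holds at most $(|Z|-i)^++\min\{i,|X|\}\le q$ items. The sequence $Z$ ends intact in the RL.

**Merge.** If $U$ is an interleaving of $S$ and $Y$ with $|U|\le q$, we can change $(SX',Y)$ into $(X',U)$. Put $Z$ in the RL. In each move, take the next item of $U$, if any, into the RL, and put the next item of $Z$, if any, behind $Y$. The same two capacity bounds hold with $U$ in place of $X$ and the roles of the two lanes reversed. Again $Z$ ends intact.

With $X'=X\setminus S$, a split, an exchange, and a merge give
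$$(X,Y)\to(X',YS)\to(Y,SX')\to(U,X').$$
We can thus *transfer* any subsequence of one lane into any other lane with enough room, in any prescribed interleaving, in $O(q)$ steps.

### A.2 Relocations

Give each lane $q$ consecutive *addresses*, in the lane order of Section 3.2. An assignment of items to distinct addresses represents the state in which each lane holds its items in address order. A stored list occupies addresses $1,\dots,n$.

A *relocation* moves a set $S$ of items of one lane, in order, to vacant addresses of one lane. It takes $O(q)$ steps. If the two lanes differ, it is a transfer. Otherwise, the lane $X$ in question has at least $|S|$ vacancies. Choose another lane $Y$ and transfer $\min\{|S|,|Y|\}$ of its items to $X$. Now $Y$ has room for $S$. Transfer $S$ to $Y$ and back into its new places, and then return the borrowed items.

### A.3 The Four Statements

**Statement 1.** Treat the lanes that meet the prefix in list order. Place the content of such a lane in a forward lane, swap it with the RL, and swap it back. Its items pass the exit in order during the first swap and the entrance in order during the second. At the exit, a chosen car can go downstream while a dummy continues in its place. At the entrance, the next upstream car can take the place of a chosen dummy. The cost is $O(q)$ per lane.

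**Statement 2.** Let $\beta=\min\{q,\lfloor\nu/5\rfloor\}$. Cut addresses $1,\dots,m$ into $\lfloor m/\beta\rfloor$ *pages* of $\beta$ consecutive addresses and a shorter remainder. Take five more pages from the vacant addresses. Each page meets at most two lanes.

First, empty the original pages in order, and then the remainder. Append the items of each class to a chain of pages for that class, taking a vacant page whenever one is needed. Second, assemble the target order one page at a time, each in a vacant page. The next $\beta$ target items are at the fronts of the two chains, so they lie in at most four pages. Emptied pages are reused throughout.

Whenever a vacant page is requested, at most $\lfloor m/\beta\rfloor$ pages are full and at most four are partly filled. The partly filled ones are among the current source page and the last pages of the chains in the first part, and among the two ends of each chain in the second. A vacant page therefore always exists.

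Finally, move each target page to its proper addresses, first evicting to a vacant page any other target page found there. Each of the three parts uses $O(1)$ relocations per page. The total is $O(q(1+m/\beta))$ steps, as claimed.

**Statement 3.** Extend the prefix to a whole number of lanes, or to the entire list, and put the added items into one class. The RL is empty because $\nu\ge q$. We repeat the previous procedure with $f$ chains and with forward lanes as pages.

To empty a source lane, swap it into the RL and distribute its items to the chains in one sweep. To assemble a target lane, collect the next $q$ target items from the fronts of the chains into the RL in one sweep, and swap them into a vacant forward lane. At most $n/q\le k-2f-2$ forward lanes are full. At most $2f+1$ are partly filled, counting the last lane of the list. Hence a vacant forward lane always exists. Lane swaps put the target lanes in their proper places. The cost is $O(q)$ per source lane and per target lane.

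**Statement 4.** Number the classes $0,\dots,c-1$. A stable radix sort by class number in base $f$ consists of $\lceil\log_f c\rceil$ $f$-shuffles. It produces the same list from the initial order as from the target order. Perform the first sort and then the inverse of the second. The inverse of an $f$-shuffle is an $f$-shuffle. ∎

## B Proof of Proposition 4

**Statement 1.** If offsets exist, the cars of a clique have disjoint intervals in $[0,1)$, which gives (3).

Conversely, assume (3), and let $h_v$ be the largest $y$-weight of a possibly empty clique contained in $\overline V(v)$. Adding $v$ to such a clique gives a clique, so (2e) holds. If $u\in\overline V(v)$, then $\overline V(u)\cup\{u\}\subseteq\overline V(v)$, so (2f) holds.

**Statement 2.** Since $x_v\ge1$, constraints (2b)–(2d) give $T\ge\max\{d,q\}$.

Now take a schedule of makespan $T$ in which car $v$ makes $n_v$ passes. Set $z_{vi}=1$ for $i=\min\{n_v,D\}$, and let $E_p$ be the step in which $\pi_p$ leaves. Constraints (2a) and (2c) are immediate. Constraint (2b) holds because at most one pass starts per step. By the end of the step in which $v$ enters, at least $v-N$ cars have left. Car $v$ leaves at least $qn_v$ steps later, which gives (2d).

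The cars of a clique $\mathcal C$ use different lane sequences, so at most $k^i$ of them make exactly $i$ passes. Since $k^D\ge d$,
$$\sum_{v\in\mathcal C}y_v\le\sum_{i=1}^{D-1}\frac{k^i}{(2k)^i}+\frac d{(2k)^D}\le\sum_{i=1}^{D}2^{-i}<1.$$
Statement 1 supplies the offsets. ∎

## C Proofs of Lemma 5 and Proposition 6

### C.1 Proof of Lemma 5

Classify the cars by the kind of advance they make. There are $K$ classes that append a given digit, $K$ classes that delete a given last digit, and one class that changes $(0,u,v)$ into $(1,u,p_v)$.

Appending or deleting a common last digit preserves both equality and order of words. Each of the first $2K$ classes therefore keeps its order. In the last class, cars with different words keep their order. Cars with the same word do not conflict, so they keep their order too. ∎

### C.2 Proof of Proposition 6

We have $T\ge\max\{d,q\}$. If $s<10$, then $N<10/\varepsilon$, and (4) gives a makespan of at most $3Nd\le30T/\varepsilon$.

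Assume $s\ge10$ and put $N'=(k+1)q'$. We use the phases of Section 4.3 with
$$R_j=\left\lceil 5\,(E_{jb}-E_{(j-1)b-N'})/q'\right\rceil.$$

**Space.** After the admissions of phase $j$, at most $jb$ cars have been admitted and at least $(j-1)b-w+1$ have been released. At most $n=w+b-1$ cars are therefore stored. The number of vacant cells is $\nu=s-b\ge s/2\ge5$.

**Deadlines.** Car $v$ is admitted in phase $j_1=\lceil v/b\rceil$ and released in phase $j_2=\lceil(p_v+w-1)/b\rceil$. By (1), $j_1\le j_2$. The intervals $((j-1)b-N',\,jb]$ with $j_1\le j\le j_2$ cover $(v-N',p_v]$. Since $E$ is nondecreasing, (2d) gives
$$\sum_{j=j_1}^{j_2}R_j\ge\frac{5(E_{p_v}-E_{v-N'})}{q'}\ge5x_v\ge2\ell_v+1.$$
Every car thus reaches its last key before it is released.

**Executing a phase.** Between phases, the list consists of the stored cars in key order, followed by dummies. A scan replaces the first dummies by the new cars, and a 2-shuffle merges them into key order.

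Let $M_i$ be the set of stored cars that make at least $i$ advances in this phase, so $M_0\supseteq M_1\supseteq\cdots$. Procedure $P(i)$ assumes that $M_i$ is a prefix of the list, sorted by the keys after $i$ advances. It ends with that prefix sorted by the keys at the end of the phase. If $M_{i+1}$ is empty, it does nothing. Otherwise, it proceeds as follows.

1. Bring $M_{i+1}$ to the front of $M_i$ by a 2-shuffle.
2. Advance the cars of $M_{i+1}$ once and sort them by Lemma 5.
3. Run $P(i+1)$.
4. Merge $M_{i+1}$ with $M_i\setminus M_{i+1}$ by a 2-shuffle.

The cars of $M_i\setminus M_{i+1}$ make no further advances in this phase, so the procedure is correct by downward induction on $i$.

Run $P(0)$. The cars due in this phase have the next downstream positions and hold their last keys, so they appear in the list in downstream order. A scan releases them, and a 2-shuffle moves the dummies to the back.

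**Cost of a shuffle.** Since $\nu\ge\varepsilon N/2$, a 2-shuffle of $m$ items takes $O(q+m/\varepsilon)$ steps. Let $f=\max\{2,\lfloor\nu/(4q)\rfloor\}$. If $f>2$, then $\nu\ge(2f+3)q$. By Lemma 3, the same bound therefore holds for an $f$-shuffle.

Moreover, $f\ge\nu/(8q)\ge\varepsilon(k+1)/16$, so $2K+1\le64f/\varepsilon$. By statement 4 of Lemma 3, a $(2K+1)$-shuffle of $m$ items takes $O(\log(2/\varepsilon)(q+m/\varepsilon))$ steps.

**Total cost.** The sum of $|M_i|$ over all phases and all $i\ge1$ is the total number of advances, which is at most $5\sum_vx_v\le5T$. The makespan is therefore
$$O\Big(J(q+n)/\varepsilon+\log(2/\varepsilon)\big(q\textstyle\sum_jR_j+T/\varepsilon\big)\Big). \tag{5}$$

If $b=d$, then $J\le2$ and $n\le2d$. Otherwise, $b\ge\varepsilon N/3$, $J\le3d/b$, and $q+n\le2N$. In both cases, $J(q+n)\le18T/\varepsilon$.

Each integer lies in at most $\min\{J,\ N'/b+2\}\le5q'/(\varepsilon q)$ of the intervals $((j-1)b-N',\,jb]$. The increments of $E$ sum to at most $T$, so
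$$q\sum_jR_j\le qJ+25T/\varepsilon.$$
Substituting these bounds into (5) gives $O(\varepsilon^{-2}T)$. ∎

## D Proofs for Nearly Full Buffers

### D.1 Proof of Lemma 7

**Gathering.** Let $A$ and $B$ be different forward lanes. The *loop* of $B$ is the content of the RL followed by that of $B$, each read from head to tail. Let $S$ be a set of at most $q$ items of this loop. To *gather* $S$ in $A$, turn $A$ when the head of the RL belongs to $S$, and turn $B$ otherwise. Stop when all of $S$ is in $A$.

Each turn of $B$ brings every remaining item of $S$ one place closer to the head of the RL, and no turn of $A$ moves it back. Gathering thus takes at most $3q$ steps. The items of $S$ enter $A$ in loop order and stay there, because $A$ is turned only $|S|\le q$ times. The items that remain in the loop keep their cyclic order.

**Redistribution.** Let $F$ be any set of $q$ items from $A$ and the loop of $B$. The loop contains at least $q$ items outside $F$. Gather $q$ of them in $A$. All of $F$ is then in the loop, and we gather it in $A$. Thus $F$ can be made the content of $A$ in $6q$ steps.

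With $B$ equal to lane 1, this redistributes a lane bin and a loop bin. The two loop bins are redistributed by relabeling. For two lane bins, swap one with a loop bin, redistribute, and swap back. A bounded number of bins is redistributed by fixing them one at a time through pairwise redistributions.

**Serving a batch.** Bring the set $S$ of the $m$ cars into lane 2 by a redistribution. We then sort $S$ by downstream rank with a binary radix sort, least significant digit first, alternating between lanes 1 and 2.

Suppose $S$ lies in lane $B$, and let $A$ be the other of these two lanes. Let $S_0$ and $S_1$ be the cars whose current digit is 0 and 1. Gather $S_0$ in $A$. If $S_1$ is nonempty, turn $B$ until the car of $S_1$ that was first in lane $B$ heads the RL, and then gather $S_1$ in $A$. The cyclic order was preserved, so $S_1$ enters $A$ in its former order. Since $m\le q$, all of $S$ is now in $A$, stably sorted by the current digit. This takes $O(q)$ steps.

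After $\lceil\log m\rceil$ digits, $S$ lies in one forward lane in downstream order. Operate this lane for $q$ steps. If its head belongs to $S$, advance the lane alone, releasing the head and admitting the next item. Otherwise, turn the lane.

Only the four original bins and the bins of lane 1, lane 2, and the RL have been affected. One more redistribution makes the service in place. ∎

### D.2 Proof of Lemma 8

For $1\le i\le I$, cut the services into consecutive *epochs of level $i$*, each with $r^iq$ services. The last epoch may be shorter. We process an epoch of level $i$ given at most $2r^i$ bins that contain all stored cars due in it, and we change only these bins. At level $I$ we use all bins. At level 1 the epoch is a block, and the condition is the one claimed.

Let $i\ge2$. Color each item in the given bins by the subepoch $1,\dots,r$ in which it is due, or by $r+1$ if it is not due in this epoch. A bin is *mixed* if it contains two colors.

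Before each subepoch, repeat the following while more than $r$ bins are mixed. Take $2r$ mixed bins, or all of them if there are fewer, and redistribute their items in color order. At most $r$ of these bins remain mixed. Starting from $u$ mixed bins, this takes at most $u/r$ redistributions and hence $O(uq)$ steps.

The stored cars due in the subepoch now lie in at most $r^{i-1}$ unmixed bins and $r$ mixed bins. Since $r^{i-1}+r\le2r^{i-1}$, we can process the subepoch recursively on these bins. Afterwards, at most $2r^{i-1}+r$ bins are mixed.

The redistributions of this epoch, excluding recursive calls, therefore take $O(r^iq+r\cdot r^{i-1}q)=O(r^iq)$ steps. Summing over the epochs of all $I$ levels proves the lemma. ∎

### D.3 Proof of Proposition 9

Use only $k_0=\min\{k,\max\{2,\lceil d/q\rceil\}\}$ forward lanes, so that $N_0=(k_0+1)q=O(d+q)$. If $k_0<k$, then $N_0>d$, and the instance remains feasible.

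Fill these lanes and the RL, and apply Lemma 8 with $r=2$. Filling and redistribution take $O((d+q)\log N)$ steps. Throughout a block, its stored cars lie in at most four bins, because new items inherit the bins of released cars.

Divide each block greedily into longest possible batches of at most $q$ services. By Lemma 7, each batch takes $O(q\log2q)$ steps. Only $O(1+d/q)$ batches have length $q$ or end a block.

Any other batch $p,\dots,p'$ ends because the car $v=\pi_{p'+1}$ satisfies $v\ge p+N_0$. This is possible only if $N_0=N$. In an optimal solution of (2), we then have
$$E_{p'+1}\ge E_{v-N}+q\ge E_p+q.$$
There are thus at most $\mathrm{LP}/q$ such batches. The makespan is $O((d+q+\mathrm{LP})\log N)$, and $\max\{d,q\}\le\mathrm{LP}$. ∎

## E Proofs of the Lower Bounds

### E.1 Proof of Proposition 10

Fix a schedule of makespan $T$. Put $\gamma=s/q$ and $g=\ln(1+\gamma)$, so that $g\ge\gamma/(1+\gamma)$. Call the cars of the groups *active*. From the entry of the first active car until the departure of the last, all parked cars are inside. During this period, only $N-(w-m)=s+m-1<2s$ cells are free of parked cars.

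**Spans.** Cut time into *windows* of $q$ steps, starting with the step in which the first active car enters. Consider a pass of an active car that starts in window $i$. Suppose the car starts its next pass, or leaves the buffer, $\Delta$ steps later, in window $i+\delta$. We call $\delta$ the *span* of the pass.

Since $\Delta\ge q$, we have $1\le\delta\le2\Delta/q$. The values $\Delta$ add up to the total time that active cars spend inside, which is at most $2sT$. If $X$ is the number of passes of active cars, then
$$\sum\delta\le4\gamma T,\qquad Gm\le X\le\min\{1,4\gamma\}\,T\le\frac{5\gamma}{1+\gamma}\,T\le5gT. \tag{6}$$

**Few lanes can be crossed quickly.** Let $L(i,\delta)$ be the set of lanes used by passes of active cars that start in window $i$ and have span $\delta$. If it is nonempty, these lanes hold at least $q|L(i,\delta)|-2s$ parked cars at the start of window $i$. By FIFO, all these parked cars pass the exit by the end of window $i+\delta$, that is, within $(\delta+1)q$ steps. Hence
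$$|L(i,\delta)|\le\delta+1+2\gamma\le2\delta(1+\gamma). \tag{7}$$

**A Kraft inequality for one group.** Let the last car of a group enter in window $i^*$. A *route* consists of an integer $j\ge0$ and a nonempty sequence $(\delta_1,l_1),\dots,(\delta_a,l_a)$ with $l_t\in L(i_t,\delta_t)$, where $i_1=i^*-j$ and $i_{t+1}=i_t+\delta_t$. Give it the weight
$$W=\frac1{2(j+1)^2}\prod_{t=1}^a\frac1{8(1+\gamma)\delta_t^3}.$$

By (7), the factors of all choices of the next pair $(\delta_t,l_t)$ sum to at most $\sum_{\delta\ge1}1/(4\delta^2)<1/2$. The factors of all choices of $j$ sum to less than 1. The total weight of all routes is therefore at most $\sum_{a\ge1}2^{-a}=1$.

The entry window and the passes of each car $v$ in the group determine a route, say of weight $W_v$. These routes are different because the group is a clique. Thus $\sum_vW_v\le1$, and the inequality of arithmetic and geometric means gives $\sum_v\ln(1/W_v)\ge m\ln m$.

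No car of the group leaves before the last one enters. Each of these routes therefore satisfies $j+1\le1+\sum_t\delta_t\le\prod_t2\delta_t$, and so
$$1/W_v\le\prod_t64(1+\gamma)\delta_t^5.$$

**Summation.** Sum over the groups, add $Gm\ln2\le X\ln2$, and use $\ln\delta\le g+\delta/(1+\gamma)$. By (6),
$$Gm\ln(2m)\le X\ln128+6gX+\frac{5}{1+\gamma}\sum\delta\le25gT+6gT+20gT=51gT.$$
Since $1+m\le2m$, the proposition follows. ∎

### E.2 Proof of Proposition 11

The upper bound follows from (4). For the lower bound, take a schedule for $\mathcal I(w,2,G)$ and list all entries into the forward lane in time order. Cut this list into *rounds*, opening a new round whenever the entering car has already appeared in the current one. Two entries of the same car are at least $2q$ steps apart, and so are the starts of consecutive rounds.

Consecutive entries of a car lie in consecutive rounds. Indeed, suppose a car enters in round $i$ and next in round $i+2$ or later. The car that opens round $i+2$ also enters in round $i+1$, so it would overtake the first car on a single loop. This is impossible.

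Two cars that share both their first round and their last round therefore make equally many passes, so they cannot conflict. Each of the $G$ reversed pairs is thus separated by a round boundary, either among first entries or among last entries. First entries occur in upstream order and last entries in downstream order, so one boundary separates at most two pairs.

There are at least $G/2$ boundaries, and the makespan is at least $qG$. Divide by $d=2G+w-2$ and let $G\to\infty$. ∎

## F Proofs of the Corollaries

**Corollary 12.** Apply Proposition 6 to an optimal solution for $(k,q')$, and use $\mathrm{LP}(k,q')\le\mathrm{OPT}(k,q')$. ∎

**Corollary 13.** We have $x\le D$. Set $z_{vx}=1$ for every car. Then (3) holds because $K^x\ge\omega$. Put $E_p=qx(1+p/s)$ for $1\le p\le d$.

Constraint (2d) is immediate for $v\le N$. For $v>N$, it follows from $p_v-(v-N)\ge s$, which is (1). Hence $T=x(d+q+dq/s)$ is feasible. Since $q/s\le1/\varepsilon$, Proposition 6 gives the upper bound on $\mathrm{OPT}$.

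In any solution of (2), a clique $\mathcal C$ of size $\omega$ satisfies $\sum_{v\in\mathcal C}K^{-x_v}\le1$. By convexity, $\sum_{v\in\mathcal C}x_v\ge\omega\log_K\omega$. Summing over the partition and using (2b) gives the lower bound. ∎

**Corollary 14.** Any solution of (2) has $x_v\ge\log_K(1/y_v)$, so (2b) gives $T\ge dH/\log K$. Some car of a largest clique has $y_v\le1/\omega$, so (2d) gives $T\ge q\log_K\omega$. Also $T\ge\max\{d,q\}$. This proves the lower bound.

For the upper bound, let $y^*$ attain $H$. The vector with entries $\bar y_v=(y_v^*+1/\omega)/2$ satisfies (3). Give car $v$ the integer number of passes $x_v=\max\{1,\lceil\log_K(1/\bar y_v)\rceil\}\le D$. Then $K^{-x_v}\le\bar y_v$, so (3) holds, and
$$x_v\le2+\log_K\min\{1/y_v^*,\ \omega\}.$$
Since $d\le N$, the constant choice $E_p=q\max_vx_v$ for $p\ge1$ satisfies (2d). Take $T=\sum_vx_v+q\max_vx_v$. The claim about $\mathrm{OPT}$ follows from Propositions 4 and 6. ∎

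## G Proof of Theorem 2

Letting $G\to\infty$ in Proposition 10 gives $\theta\ge(\Phi-1)/51$. Together with $\theta\ge1$, this yields $\theta\ge\Phi/52$.

For the upper bound, we may ignore costs that do not depend on $d$. There are three cases.

**Case 1: $w<s$.** Here $\varepsilon>1/2$, so Corollary 13 gives $\theta=O(1+\log_kw)$. Since $1+s/q\le k+2\le k^2$, this is $O(\Phi)$.

**Case 2: $s\le w$ and $s<10q$.** Fill the buffer and apply Lemma 8 with $r=2$. Put $m=\min\{s,q\}$. Any $m$ consecutive services form a batch, so each block splits into $O(q/m)$ batches. Lemmas 7 and 8 give
$$\theta=O\big(\log k+(q/m)\log2m\big).$$

The ratio $(\log2m)/m$ is nonincreasing on the positive integers. Hence $\log k\le\alpha\log2q\le\alpha(q/m)\log2m$. Also $s/10\le m\le s$, so $\theta=O(\alpha(q/s)\log(1+s))$. Finally, $\ln(1+s/q)\le s/q$ implies $\Phi\ge(q/s)\ln(1+s)$. Thus $\theta=O(\alpha\Phi)$.

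**Case 3: $10q\le s\le w$.** Put $r=\lfloor s/(5q)\rfloor\ge2$ and $n=(\lceil w/q\rceil+r)q$. Store items $1,\dots,n$ as a list by a scan, and let its lanes be the bins. The number of vacant cells is
$$N-n\ge s-(r+1)q\ge(4r-1)q\ge(2r+3)q.$$
By Lemma 3, an $r$-shuffle of at most $2rq$ items takes $O(rq)$ steps.

Any $2r$ or fewer bins can be swapped to the front of the list and back in $O(rq)$ steps. Redistributing them is a $2r$-shuffle, and hence a composition of at most four $r$-shuffles. Lemma 8 therefore applies and costs $O(1+\log_rk)$ steps per car.

Each block is a batch because $n-w+1>rq$. To serve it in place, bring its bins to the front and arrange its cars in downstream order by a $2rq$-shuffle. Use two scans to release them and to admit the new items in their places. Then undo the shuffle and the swaps. This takes $O(rq\log_r(2rq))$ steps per block. Altogether,
$$\theta=O(1+\log_rk+\log_r2q)=O(1+\alpha\log_r2q).$$
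Since $2q\le s$ and $1+s/q\le5r+6\le r^4$, this is $O(\alpha\Phi)$. ∎
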